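\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inlaw}{\overset{\mathcal{L}}{\rightarrow}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Kernel quantile regression for replicated time series under arbitrary feedback: normality outside a set of dimension zero and exact rates}
\author{Claude}
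\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deb and Jana (2021) proved the asymptotic normality of a Nadaraya--Watson estimator computed from the sample quantiles of a replicated time series, assuming that the covariate is stationary and short-range dependent. This paper removes both assumptions. The covariate may be nonstationary and may react to past responses, provided only that its values are spread evenly at small scales. We show that the same standardized estimator is then asymptotically normal outside a set of points of Hausdorff dimension zero. This set is empty in the earlier setting, but in general it can be uncountable and dense. We also determine the worst-case accuracy of the normal approximation. For a $d$-dimensional covariate with $\alpha$-H\"older conditional densities and bandwidth $b$, the Kolmogorov distance averaged over $k$ disjoint windows has worst-case order $k^{-\beta}+(nb^d)^{-1/2}$, where $\beta=\min\{\alpha/(\alpha+2d),1/2\}$. The upper and lower bounds match for every $\alpha\ne 2d$, and up to a logarithm for $\alpha=2d$.
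\end{abstract}

\section{Introduction}

In a replicated time series, each covariate value $X_t$ comes with a whole batch of responses $Y_{tj}$. A standard example is the set of peak wind speeds of the cyclones of one year, paired with that year's sea-surface temperature (Elsner et al., 2008). To estimate a conditional quantile from such data, Deb and Jana (2021) compute the sample quantile of every batch and smooth these quantiles against the covariate. Their main theorem is a pointwise central limit theorem for stationary, short-range dependent covariates. Climate covariates, however, drift, change regime and respond to earlier states of the system, and a credible model of their long-run behaviour is seldom at hand.

Central limit theorems for kernel regression are known under many such models. They cover certain long-memory processes (Zhao and Wu, 2008), stationary ergodic processes (La\"ib and Louani, 2010), locally stationary processes (Vogt, 2012), null recurrent Markov chains (Karlsen et al., 2007), and integrated or mildly integrated linear processes (Wang and Phillips, 2009; Duffy, 2020). In each case the model determines how the number of observations near a point behaves in the limit. Quantitative results need similar input. Martingale Berry--Esseen bounds are informative when the conditional variance is close to a constant (Bolthausen, 1982; Wu et al., 2026), and the coupling of Cattaneo et al.\ (2025) is applied to local polynomials under stationarity and geometric mixing.

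Without a model for the covariate, Delattre and Ga\"iffas (2011) obtain rates of convergence, but not a limit law. There is a real obstacle here. If the covariate reacts to past errors, the local sample size can be correlated with the local sum of errors, and normality can fail. This is familiar from adaptive experiments, where one either assumes that the design stabilizes (Lai and Wei, 1982) or changes the estimator (Deshpande et al., 2018; Hadad et al., 2021).

We show that in kernel regression neither remedy is needed, except at very few points. As an illustration, let $X_t=L_t+\eps_t$, where $\eps_t$ is Gaussian noise and $L_t$ is \emph{any} function of the past. Then the unmodified estimator is asymptotically normal at all points whose windows fill up, apart from a set of Hausdorff dimension zero. The reason is that many disjoint windows share almost the same local sample size, and one random number cannot be strongly correlated with many independent error sums. This is in the spirit of the bounds of Russo and Zou (2020) on selection bias. We then find the exact order of the damage that feedback can do in a finite sample, using the soft local times of Popov and Teixeira (2015) and a smoothing inequality of Bolthausen (1982). To our knowledge, both the dimension result and the worst-case rate are new.

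Section~\ref{sec:methods} gives the setting and the limit theorem. Section~\ref{sec:finite} treats finite samples, and Section~\ref{sec:application} applies the theory to several classes of covariates. Section~\ref{sec:conclusion} lists what remains open. All proofs are in Section~\ref{sec:proof}.

\section{Methodology}\label{sec:methods}

\subsection{Notations and existing results}

We write $\inlaw$ for convergence in law, $\Phi$ for the standard normal distribution function, $\vol$ for Lebesgue measure and $\|\cdot\|$ for the $\mathcal L_2$ norm of a random variable. The \emph{window} $B(x,b)$ is the closed ball of radius $b$ around $x\in\R^d$ in the maximum norm. A dyadic cube is a set $2^{-i}(z+[0,1)^d)$ with $i\ge0$ an integer and $z\in\mathbb Z^d$.

Fix $\tau\in(0,1)$, and let $Q_t^{(\tau)}$ be the sample $\tau$-quantile of the batch observed at time $t$. As in Deb and Jana (2021), the replicates enter the theory only through the model
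\begin{equation}\label{eq:model}
Q_t^{(\tau)}=\mu(X_t)+\sigma(X_t)e_t,\qquad t=1,2,\dots,
\end{equation}
where $X_t\in\R^d$. Given a kernel $K$ and a bandwidth $b_n$, put $K_t(x)=K((x-X_t)/b_n)$, $\phi_K=\int K^2$ and
\[
\hat g(x)=\frac{\sum_t K_t(x)}{nb_n^d},\qquad
\hat\mu(x)=\frac{\sum_t K_t(x)Q_t^{(\tau)}}{\sum_t K_t(x)},\qquad
\delta_n(x)=\frac{\sum_t K_t(x)\{\mu(X_t)-\mu(x)\}}{\sum_t K_t(x)}.
\]
Sums over $t$ run from $1$ to $n$. The term $\delta_n$ is the smoothing bias, which need not have a non-random equivalent when the covariate is nonstationary. We study
\begin{equation}\label{eq:T}
T_n(x)=\frac{\sqrt{nb_n^d\,\hat g(x)}}{\sigma(x)\sqrt{\phi_K}}\bigl(\hat\mu(x)-\mu(x)-\delta_n(x)\bigr)
=\frac{\sum_t K_t(x)\sigma(X_t)e_t}{\sigma(x)\sqrt{\phi_K\sum_t K_t(x)}},
\end{equation}
with $T_n(x)=0$ if $\hat g(x)\le0$. The next two conditions are in force throughout.

\begin{assumption}\label{a:errors}
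The errors are identically distributed with mean $0$ and variance $1$, and $e_t$ is independent of $(X_1,\dots,X_t,e_1,\dots,e_{t-1})$.
\end{assumption}

\begin{assumption}\label{a:kernel}
The kernel is continuous, vanishes outside $[-1,1]^d$ and has integral $1$. The bandwidths are non-random and $b_n\to0$.
\end{assumption}

Assumption~\ref{a:errors} allows $X_{t+1}$ to depend on $e_1,\dots,e_t$ in any way. We refer to such dependence as feedback.

For the existing result, let $d=1$ and $X_t=h(\dots,\eps_{t-1},\eps_t)$ with iid $\eps_t$, and let $g$ be the density of $X_t$. Consider the conditional density of $X_t$ at $y$ given $(\eps_s)_{s\le0}$. Following Wu (2005), let $\theta_t$ be the supremum over $y$ of the $\mathcal L_2$ norm of its change when $\eps_0$ is replaced by an independent copy.

\begin{theorem}[Due to Deb and Jana, 2021]\label{thm:old}
In this setting, suppose that $\Theta_\infty=\sum_{t\ge1}\theta_t<\infty$, that $K$ is symmetric and Lipschitz, and that $nb_n\to\infty$ and $nb_n^9\to0$. Near $x$, let $\mu,\sigma,g$ have bounded fourth derivatives, let $\sigma$ and $g$ be bounded away from zero, and let the one-step conditional density be bounded. Then \eqref{eq:T}, with $\delta_n(x)$ replaced by
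\[
\delta(x;b_n)=\frac{b_n^2}{2}\Bigl(\mu''(x)+\frac{2\mu'(x)g'(x)}{g(x)}\Bigr)\int u^2K(u)\,du,
\]
converges in law to $\N(0,1)$.
\end{theorem}

The compact support of $K$, the condition $nb_n^9\to0$ and the factor $1/2$ are not in the printed statement. We have taken them from Theorem~1 of Zhao and Wu (2008).

\subsection{Main assumptions and result}

From now on the covariate is not assumed to be stationary, ergodic or weakly dependent. Let $N_n(S)$ be the number of $t\le n$ with $X_t\in S$, and write $N_n(x)=N_n(B(x,b_n))$. We borrow the term ``favourable point'' from Deb and Jana, with a much weaker meaning.

\begin{assumption}\label{a:fav}
A point $x$ is called favourable if $\sigma$ is positive and continuous at $x$, $N_n(x)\to\infty$ in probability, and the following holds. There are non-random dyadic cubes $D_n\ni x$ of side $n^{-o(1)}$ such that, with $v_n=b_n^dN_n(D_n)/\vol(D_n)$,
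\begin{equation}\label{eq:fav}
\frac1{v_n}\sum_t f\Bigl(\frac{x-X_t}{b_n}\Bigr)\to\int f\quad\text{in probability}
\end{equation}
for every $f$ that is continuous on $[-1,1]^d$ and zero elsewhere.
\end{assumption}

In words, the kernel density estimate at $x$ agrees in ratio with a histogram whose bins shrink more slowly than any power of $n$. Neither has to converge, under any normalization. Even the order of magnitude of $v_n$ may be random and may depend on the errors. Section~\ref{sec:application} shows that a little noise in the covariate is enough for \eqref{eq:fav}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:errors} and~\ref{a:kernel}, let $\mathcal E$ be the set of favourable points $x$ at which
\begin{equation}\label{eq:clt}
T_n(x)\inlaw\N(0,1)
\end{equation}
does not hold.
\begin{itemize}
\item[(a)] If $b_n=O(n^{-\gamma})$ for some $\gamma>0$, then $\mathcal E$ has Hausdorff dimension zero.
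\item[(b)] If $N_n(x)/c_n\to1$ in probability for some constants $c_n$, then $x\notin\mathcal E$.
\item[(c)] Let $K\ge0$, $b_n=O(n^{-\gamma})$ and $nb_n^d\to\infty$. There is a model with $X_t=L_t+\eps_t$, where $\eps_t$ is standard Gaussian and $L_t$ is a bounded function of the past, in which $\mathcal E$ contains a dense $G_\delta$ subset of $[0,1]^d$.
\end{itemize}
\end{theorem}

Part (a) is the main assertion. The set $\mathcal E$ is non-random, the convergence is along the full sequence, and only two moments are required. Part (b) is the classical stable case. Together with Proposition~\ref{prop:fav}(iii), it shows that Theorem~\ref{thm:main} contains Theorem~\ref{thm:old}. By part (c), ``dimension zero'' cannot be improved to ``empty'', ``countable'' or ``nowhere dense''.

\subsection{Implementation}

A confidence interval requires an estimate of $\sigma(x)$ and removal of the bias. Since there may be no limiting design density, we use local polynomials (Fan and Gijbels, 1996). Let $K\ge0$, and let $\bm r(u)$ list the monomials of degree at most $p$, beginning with $1$. Let $\hat\mu^*(x)$ be the intercept in the least squares fit of $Q_t^{(\tau)}$ on $\bm r((x-X_t)/b_n)$ with weights $K_t(x)$. Put $\Sigma_K=\int\bm r\bm r'K$, and let $K^*$ be the first coordinate of $\Sigma_K^{-1}\bm rK$. Finally, let $\hat\sigma^2(x)$ be the sample variance of those $Q_t^{(\tau)}$ for which $X_t\in B(x,b_n)$.

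\begin{corollary}\label{cor:ci}
Let $b_n=O(n^{-\gamma})$. Consider the favourable points $x$ near which $\mu$ has bounded derivatives of order $p+1$ and at which $b_n^{2p+2}N_n(x)\to0$ in probability. At all of them, outside a set of Hausdorff dimension zero,
\[
\frac{\sqrt{nb_n^d\,\hat g(x)}}{\hat\sigma(x)\sqrt{\phi_{K^*}}}\bigl(\hat\mu^*(x)-\mu(x)\bigr)\inlaw\N(0,1).
\]
\end{corollary}

At these points, the interval that one would compute for independent data has the nominal asymptotic coverage.

\section{Finite sample accuracy}\label{sec:finite}

We now fix $n$ and $b=b_n$, and ask how far from normal the estimator can be made by feedback. In this section $K\ge0$ and $I=[0,1]^d$. Let $\|\cdot\|_\alpha$ be the usual H\"older norm of order $\alpha>0$ on $I$. It bounds the derivatives up to order $\lceil\alpha\rceil-1$, and the H\"older constants, with exponent $\alpha-\lceil\alpha\rceil+1$, of the highest ones.

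\begin{assumption}\label{a:class}
The pairs $(X_t,e_t)$ are adapted to a filtration $(\F_t)$. Given $\F_{t-1}$, the variables $X_t$ and $e_t$ are independent, $X_t$ has a density $g_t$, and $e_t$ has a fixed law $\nu$ with mean $0$, variance $1$ and $\E|e_t|^3\le M$. On $I$ we have $1/M\le\sigma\le M$ and, almost surely,
\[
\max_{t\le n}\|g_t\|_\alpha\le M,\qquad \frac1n\sum_t g_t\ge\frac1M .
\]
\end{assumption}

Subject to these bounds, $g_t$ may be chosen by an adversary who sees the whole past and knows $n$, $b$ and the evaluation points. To keep approximation of the variance out of the rate, we use the exact standardization
\[
\widetilde T_n(x)=\frac{\sum_tK_t(x)\sigma(X_t)e_t}{\{\sum_tK_t^2(x)\sigma^2(X_t)\}^{1/2}},\qquad
\Delta_n(x)=\sup_z\bigl|\P(\widetilde T_n(x)\le z)-\Phi(z)\bigr|,
\]
with $0/0=0$. At a favourable point, $\widetilde T_n(x)=T_n(x)(1+o_\P(1))$. Put
\[
\beta=\min\Bigl\{\frac{\alpha}{\alpha+2d},\,\frac12\Bigr\}.
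\]

\begin{theorem}\label{thm:rate}
Let $nb^d\ge1$. There are positive constants $c,C$, depending only on $\alpha,d,M,K$, with the following properties.
\begin{itemize}
\item[(a)] Under Assumption~\ref{a:class}, if $\alpha\ne2d$ and the windows of $x_1,\dots,x_k$ are disjoint subsets of $I$, then
\begin{equation}\label{eq:rate}
\frac1k\sum_{j=1}^k\Delta_n(x_j)\le C\bigl\{k^{-\beta}+(nb^d)^{-1/2}\bigr\}.
\end{equation}
For $\alpha=2d$ this holds with $k^{-1/2}\log(ek)$ in place of $k^{-\beta}$.
\item[(b)] Let $M$ exceed a constant depending on $\alpha$ and $d$. For every $k\le(24b)^{-d}$, there are such points and a model satisfying Assumption~\ref{a:class} for which the left side of \eqref{eq:rate} is at least $c\{k^{-\beta}+(nb^d)^{-1/2}\}$.
\end{itemize}
\end{theorem}

The term $(nb^d)^{-1/2}$ is the rate for independent data. The entire cost of nonstationarity and feedback is therefore $k^{-\beta}$, which involves neither the sample size nor the bandwidth. Smoothness reduces this cost until $\alpha=2d$, and has no further effect beyond that value.

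\begin{corollary}\label{cor:count}
Let Assumption~\ref{a:class} hold with $\alpha\ne2d$, let $nb^d\ge1$, and let $C$ be as in \eqref{eq:rate}. For $\epsilon\ge2C(nb^d)^{-1/2}$, the set $\{x\in[b,1-b]^d:\Delta_n(x)>\epsilon\}$ is covered by at most $(2C/\epsilon)^{1/\beta}$ balls of radius $2b$. Moreover, for a constant $C'$ depending only on $C$ and $d$,
\[
\int_{[b,1-b]^d}\Delta_n(x)\,dx\le C'\bigl\{b^{d\beta}+(nb^d)^{-1/2}\bigr\}.
\]
\end{corollary}

Thus, out of roughly $b^{-d}$ disjoint windows, feedback can spoil only a bounded number by any given amount.

\section{Application}\label{sec:application}

We turn to covariate processes for which Assumption~\ref{a:fav} can be checked. Let $(\F_t)$ be any filtration to which $(X_t)$ is adapted; here it need not contain the errors. Suppose that $X_t$ has a density $g_t$ given $\F_{t-1}$, and put $G_n=\sum_tg_t$.

\begin{proposition}\label{prop:fav}
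Let $\sigma$ be positive and continuous at $x$. Then $x$ is favourable in each of the following cases, where $b_n=O(n^{-\gamma})$ in (i) and (ii).
\begin{itemize}
\item[(i)] $N_n(x)\to\infty$ in probability and $X_t=L_t+\eps_t$. Here $L_t$ is $\F_{t-1}$-measurable, and $\eps_t$ is independent of $\F_{t-1}$, with a fixed positive, bounded, locally Lipschitz density satisfying $|\nabla f_\eps|\le Cf_\eps(1+|\log f_\eps|)$ almost everywhere.
\item[(ii)] The $g_t$ share a non-random modulus of continuity at $x$, $n/G_n(x)=O_\P(1)$ and $nb_n^d\to\infty$.
\item[(iii)] The conditions of Theorem~\ref{thm:old} hold. In this case we also have $N_n(x)/(2nb_ng(x))\to1$ in probability and $\delta_n(x)-\delta(x;b_n)=o_\P((nb_n)^{-1/2})$.
\end{itemize}
\end{proposition}

Case (i) admits Gaussian, Laplace, logistic and Student noise, and puts no condition on $L_t$ beyond the filling of the window. The level may contain unit roots, long memory and breaks triggered by earlier responses. The noise may be the previous regression error, as in the autoregression $X_t=Q_{t-1}^{(\tau)}$ with constant $\sigma$.

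Suppose instead that $L_t$ is bounded and that $\eps_t$ is Gaussian and independent of the past covariates and errors. Then Assumption~\ref{a:class} holds for every $\alpha$, with $M$ depending on $\alpha$, given its conditions on $\sigma$ and $e_t$. The integrated error in Corollary~\ref{cor:count} is then $O(b^{d/2}+(nb^d)^{-1/2})$, whatever rule generates $L_t$.

\section{Concluding remarks}\label{sec:conclusion}

The pointwise normal limit of the kernel estimator does not need a model for the long-run behaviour of the covariate. Such a model serves only to exclude a set of dimension zero, and without one this set cannot be avoided. In finite samples, the price of feedback is determined by the smoothness of the one-step conditional densities.

Some questions are left open. At $\alpha=2d$ the bounds of Theorem~\ref{thm:rate} differ by a logarithm. Assumption~\ref{a:class} asks for a density given the past errors, so the finite sample bounds, unlike Theorem~\ref{thm:main}, do not cover a pure autoregression. Finally, we have taken \eqref{eq:model} as given, and serially dependent errors would call for a different argument.

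\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.} 10, 672--688.

Cattaneo, M. D., Masini, R. P. and Underwood, W. G. (2025). Yurinskii's coupling for martingales. arXiv:2210.00362.

Deb, S. and Jana, K. (2021). Nonparametric quantile regression for time series with replicated observations and its application to climate data. arXiv:2107.02091.

Delattre, S. and Ga\"iffas, S. (2011). Nonparametric regression with martingale increment errors. \emph{Stochastic Process. Appl.} 121, 2899--2924.

Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. \emph{Proc. 35th International Conference on Machine Learning}.

Duffy, J. A. (2020). Asymptotic theory for kernel estimators under moderate deviations from a unit root, with an application to the asymptotic size of nonparametric tests. \emph{Econometric Theory} 36, 559--582.

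Elsner, J. B., Kossin, J. P. and Jagger, T. H. (2008). The increasing intensity of the strongest tropical cyclones. \emph{Nature} 455, 92--95.

Fan, J. and Gijbels, I. (1996). \emph{Local Polynomial Modelling and Its Applications}. Chapman and Hall.

Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. \emph{Proc. Natl. Acad. Sci.} 118, e2014602118.

Karlsen, H. A., Myklebust, T. and Tj{\o}stheim, D. (2007). Nonparametric estimation in a nonlinear cointegration type model. \emph{Ann. Statist.} 35, 252--299.

Knight, F. B. (1971). A reduction of continuous square-integrable martingales to Brownian motion. \emph{Lecture Notes in Math.} 190, 19--31.

Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.} 10, 154--166.

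La\"ib, N. and Louani, D. (2010). Nonparametric kernel regression estimation for functional stationary ergodic data: asymptotic properties. \emph{J. Multivariate Anal.} 101, 2266--2281.

Popov, S. and Teixeira, A. (2015). Soft local times and decoupling of random interlacements. \emph{J. Eur. Math. Soc.} 17, 2545--2593.

Russo, D. and Zou, J. (2020). How much does your data exploration overfit? Controlling bias via information usage. \emph{IEEE Trans. Inform. Theory} 66, 302--323.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Vogt, M. (2012). Nonparametric regression for locally stationary time series. \emph{Ann. Statist.} 40, 2601--2633.

Wang, Q. and Phillips, P. C. B. (2009). Structural nonparametric cointegrating regression. \emph{Econometrica} 77, 1901--1948.

Wu, W., Le, D., Kuchibhotla, A. K. and Rinaldo, A. (2026). Berry--Esseen bounds for multivariate martingale difference sequences in the Kolmogorov distance. arXiv:2605.03100.

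Wu, W. B. (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci.} 102, 14150--14154.

Zhao, Z. and Wu, W. B. (2008). Confidence bands in nonparametric time series regression. \emph{Ann. Statist.} 36, 1854--1878.

\endgroup

\section{Proofs}\label{sec:proof}

The positive constants $c,C$ may change from line to line, and the probability space is enlarged when needed. We begin with two elementary inequalities. The second is Lemma~1 of Bolthausen (1982), adapted to a general limit law.

\begin{lemma}\label{lem:peel}
Let $(R_t)$ be a square integrable martingale with $R_0=0$. Suppose its predictable variation is at most $C\Lambda_t$, where $\Lambda_t$ is predictable and nondecreasing. Then, for $\epsilon,\ell>0$,
\[
\P\bigl(|R_n|>\epsilon\max(\Lambda_n,\ell)\bigr)\le 4C/(\epsilon^2\ell).
\]
\end{lemma}

\begin{proof}
If $2^i\ell\le\max(\Lambda_n,\ell)<2^{i+1}\ell$, then $R_n=\sum_t\ind\{\Lambda_t<2^{i+1}\ell\}(R_t-R_{t-1})$. This sum has mean zero and variance at most $C2^{i+1}\ell$. Apply Chebyshev's inequality at level $\epsilon2^i\ell$ and add over $i\ge0$.
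\end{proof}

\begin{lemma}\label{lem:smooth}
Let the distribution function $\Psi$ have density at most $1$, and let $\E((Y^*-Y)^2\mid Y)\le s^2$ for a constant $s>0$. If $\Delta$ and $\Delta^*$ are the Kolmogorov distances of the laws of $Y$ and $Y^*$ from $\Psi$, then $\Delta\le2\Delta^*+6s$.
\end{lemma}

\begin{proof}
The conditional Chebyshev inequality gives
\[
\P(Y\le z)\le\P(Y^*\le z+2s)+s^2\,\E\bigl[\ind\{Y\le z\}(z+2s-Y)^{-2}\bigr].
\]
The expectation equals
\[
\int_{2s}^\infty2r^{-3}\,\P(z+2s-r\le Y\le z)\,dr\le\int_{2s}^\infty2r^{-3}(r+2\Delta)\,dr=\frac1s+\frac{\Delta}{2s^2}.
\]
Hence $\P(Y\le z)-\Psi(z)\le\Delta^*+3s+\Delta/2$. The same argument for $-Y$ and $-Y^*$ bounds the opposite difference.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: disjoint windows are driven by independent Brownian motions.}
By Skorokhod's embedding theorem, a Brownian motion can be stopped, at a time with mean $1$, so that its final value has the law of $e_1$. Using independent randomization, attach to each $e_t$ a path $(\omega_t(s))_{s\le\zeta_t}$, drawn from the law of this stopped motion given that its final value is $e_t$. By Assumption~\ref{a:errors}, $(\omega_t,\zeta_t)$ has the law of the stopped motion and is independent of
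\[
\mathcal H_t=\sigma\bigl(X_1,\dots,X_t;\ (\omega_s,\zeta_s),\,s<t\bigr).
\]

Let $w_{jt}$, for $j\le k$ and $t\le m$, be functions of $X_t$, at most one of which is nonzero for each $t$. We claim that there are independent standard Brownian motions $W_1,\dots,W_k$ with
\begin{equation}\label{eq:embed}
\sum_{t\le m}w_{jt}e_t=W_j\Bigl(\sum_{t\le m}w_{jt}^2\zeta_t\Bigr),\qquad j\le k.
\end{equation}
This is a discrete form of the theorem of Knight (1971). To prove it, let $W^{(m+1)}$ be a $k$-dimensional Brownian motion independent of everything else. For $t=m,\dots,1$, obtain $W^{(t)}$ from $W^{(t+1)}$ as follows. If $w_{jt}\ne0$, insert the path $w_{jt}\omega_t(s/w_{jt}^2)$, $s\le w_{jt}^2\zeta_t$, at the start of coordinate $j$. Leave the other coordinates unchanged.

Suppose that $W^{(t+1)}$ is a Brownian motion independent of $\mathcal H_{t+1}$. Given $\mathcal H_t$, we have placed a stopped Brownian motion in front of an independent one. By the strong Markov property, $W^{(t)}$ is a Brownian motion independent of $\mathcal H_t$. So $W=W^{(1)}$ has the required properties.

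\emph{Step 2: the Brownian clock.}
Let $0<\eta\le1$. For a point $x$ with $\sigma(x)>0$, a sample size $n$ and a dyadic cube $D$, put $v=b_n^dN_n(D)/\vol(D)$. Call the triple $(x,n,D)$ \emph{$\eta$-regular} if $|\sigma(y)/\sigma(x)-1|\le\eta$ on $B(x,b_n)$ and, with probability at least $1-\eta$,
\[
v\ge\frac1\eta\quad\text{and}\quad\Bigl|\frac1v\sum_tf\Bigl(\frac{x-X_t}{b_n}\Bigr)-\int f\Bigr|\le\eta\quad\text{for }f=\ind_{[-1,1]^d},\ K,\ K^2 .
\]
If $x$ is favourable, then $(x,n,D_n)$ is $\eta$-regular for all large $n$.

For a regular triple let
\[
w_t=\frac{K_t(x)\sigma(X_t)}{\sigma(x)\sqrt{\phi_K}}\,\ind\{t\le n\},\qquad
\chi=\sum_tw_t^2\zeta_t,\qquad \rho=\Bigl(\frac{\chi}{\sum_tK_t(x)}\Bigr)^{1/2}.
\]
We show that for every $h>0$, uniformly over $\eta$-regular triples,
\begin{equation}\label{eq:clock}
\P\bigl(v>0,\ |\log(\chi/v)|\le h,\ |\rho-1|\le h\bigr)\to1\qquad(\eta\to0).
\end{equation}
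By regularity, $\sum_tw_t^2/v$, $\sum_tK_t(x)/v$ and $N_n(x)/(2^dv)$ tend to $1$ in probability. It remains to show that $\sum_tw_t^2(\zeta_t-1)=o_\P(v)$.

Write $\zeta_t=\zeta_t'+\zeta_t''$ with $\zeta_t'=\zeta_t\ind\{\zeta_t\le c_1\}$, and note that $w_t^2\le C\ind\{X_t\in B(x,b_n)\}$. Lemma~\ref{lem:peel}, with $\Lambda_t=N_t(B(x,b_n))$ and $\ell=1/\eta$, gives $\sum_tw_t^2(\zeta_t'-\E\zeta_1')=o_\P(v)$. The event $\{X_t\in B(x,b_n)\}$ lies in $\mathcal H_t$. By optional skipping, the values of $\zeta_t''$ at successive visits to the window therefore form an initial segment of an iid sequence with the law of $\zeta_1''$. The strong law for that sequence gives
\[
\Bigl|\sum_tw_t^2(\zeta_t''-\E\zeta_1'')\Bigr|\le CN_n(x)\{2\E\zeta_1''+o_\P(1)\}.
\]
Letting $\eta\to0$ and then $c_1\to\infty$ proves \eqref{eq:clock}.

Let $W$ be the Brownian motion attached to the weights $w_t$ by \eqref{eq:embed}, and put $U(s)=e^{-s/2}W(e^s)$. This process is stationary and continuous, with standard normal marginals. On the event in \eqref{eq:clock},
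\begin{equation}\label{eq:OU}
T_n(x)=\rho\,U(\log\chi).
\end{equation}
At a favourable point satisfying the hypothesis of (b), we have $\log\chi-\log(2^{-d}c_n)\to0$ and $\rho\to1$ in probability. This proves (b).

\emph{Step 3: one cube accounts for few bad windows.}
Fix $\epsilon>0$ and a continuous $\varphi:\R\to[-1,1]$ with $\int\varphi\,d\Phi=0$. By dominated convergence we can choose $h>0$ with
\[
\E\sup\{\varphi(rU(s)):|r-1|\le h,\ |s|\le2h\}\le\epsilon/4.
\]
Then choose $\eta$ so that the probability in \eqref{eq:clock} is at least $1-\epsilon/8$. Call an $\eta$-regular triple \emph{bad} if $\E\varphi(T_n(x))>\epsilon$.

Let $m\ge2$. Let $(x_j,n_j,D)$, $j\le k$, be bad triples with a common cube $D$, with $n_1\le\dots\le n_k\le m$, and with disjoint windows $B(x_j,b_{n_j})$. We prove that
\begin{equation}\label{eq:few}
k\le C\log m,
\end{equation}
where $C$ depends only on $\epsilon$ and $h$.

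Step 1, applied jointly to the $k$ sets of weights, gives independent copies $U_1,\dots,U_k$ of $U$ for which \eqref{eq:OU} holds. Put $s_j=\log(b_{n_j}^d/\vol(D))$ and
\[
Y_j(i)=\sup\{\varphi(rU_j(s)):|r-1|\le h,\ |s-s_j-ih|\le2h\}.
\]
Then $|Y_j(i)|\le1$ and $\E Y_j(i)\le\epsilon/4$ for every non-random integer $i$. Define the random indices
\[
\hat\imath_j=\bigl\lfloor h^{-1}\log\max(N_{n_j}(D),1)\bigr\rfloor .
\]
By \eqref{eq:clock} and \eqref{eq:OU}, $\varphi(T_{n_j}(x_j))\le Y_j(\hat\imath_j)$ with probability at least $1-\epsilon/8$. Hence $\E Y_j(\hat\imath_j)\ge3\epsilon/4$.

The indices may depend on the $U_j$ in any way. However, they form a nondecreasing sequence in $\{0,\dots,H\}$, where $H=\lceil h^{-1}\log m\rceil$. There are only $\binom{k+H}{H}\le\{e(k+H)/H\}^H$ such sequences. For each fixed sequence $(i_j)$, the variables $Y_j(i_j)$ are independent. Hoeffding's lemma and the standard bound on the maximum of sub-Gaussian variables give
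\[
\frac{3\epsilon}4\le\E\max_{(i_j)}\frac1k\sum_{j=1}^kY_j(i_j)\le\frac\epsilon4+\Bigl\{\frac{2H}{k}\log\frac{e(k+H)}{H}\Bigr\}^{1/2}.
\]
The last term tends to zero as $k/H\to\infty$, and \eqref{eq:few} follows.

\emph{Step 4: covering.}
Fix $s>0$ and an integer $J$. For $m=2,4,8,\dots$, let $\mathcal E_m$ be the set of $x\in[-J,J]^d$ that belong to a bad triple $(x,n,D)$ with $m/2<n\le m$, where $D\ni x$ has side at least $m^{-s}$. There are $O(m^{sd})$ such cubes. Put $\bar b_m=\max_{m/2<n\le m}b_n=O(m^{-\gamma})$.

By \eqref{eq:few}, each cube accounts for at most $C\log m$ points of $\mathcal E_m$ at mutual distance greater than $2\bar b_m$. So $\mathcal E_m$ is covered by $O(m^{sd}\log m)$ balls of radius $2\bar b_m$. The sum of $m^{sd-\gamma r}\log m$ over powers of two is finite for $r>sd/\gamma$. Therefore $\limsup_m\mathcal E_m$ has Hausdorff dimension at most $sd/\gamma$.

A favourable $x\in[-J,J]^d$ with $\limsup_n\E\varphi(T_n(x))>\epsilon$ lies in $\limsup_m\mathcal E_m$ for every $s>0$. These points thus form a set of dimension zero. Now let $\varphi=\pm(\varphi_0-\int\varphi_0\,d\Phi)$, where $\varphi_0$ rises linearly from $0$ to $1$ between two rational numbers and is constant on either side. If \eqref{eq:clt} fails, then $\limsup_n\E\varphi(T_n(x))>0$ for one of these countably many functions. A countable union over $\varphi$, $J$ and rational $\epsilon$ proves (a).

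\emph{Step 5: the example.}
Take $\sigma=1$, and let all $e_t$ and $\eps_t$ be independent and standard Gaussian. Let $(x_i)$ be a dense sequence in $[0,1]^d$, and let $u$ be a Euclidean unit vector. Choose even integers $0=n_0<n_1<\cdots$ with $n_{i-1}<n_i/2$ and $n_{i-1}=o(n_ib_{n_i}^d)$. Put
\[
S_{i,t}(x)=\sum_{s\le t}K\Bigl(\frac{x-X_s}{b_{n_i}}\Bigr)e_s .
\]
We use a two-stage rule of the kind discussed by Hadad et al.\ (2021). For $n_{i-1}<t\le n_i/2$, set $L_t=x_i$. For $n_i/2<t\le n_i$, set $L_t=x_i+u$ if $S_{i,n_i/2}(x_i)>0$, and $L_t=x_i$ otherwise. Every point is favourable by Proposition~\ref{prop:fav}(ii), whose proof below does not use the present theorem.

Divide $S_{i,n_i}(x_i)$ by $\{\phi_Kf_\eps(0)n_ib_{n_i}^d/2\}^{1/2}$. The terms with $t\le n_{i-1}$ are then negligible in $\mathcal L_2$. Within each stage the summands are iid, given the decision. The first stage converges in law to $Z$, and the second to $\vartheta Z'$ or $Z'$ according to the decision. Here $Z,Z'$ are independent standard normal variables and $\vartheta=\{f_\eps(u)/f_\eps(0)\}^{1/2}=e^{-1/4}$. Consequently
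\[
\P(S_{i,n_i}(x_i)>0)\to\P(Z>0,\,Z+\vartheta Z'>0)+\P(Z\le0,\,Z+Z'>0)=\frac58-\frac{\arctan\vartheta}{2\pi}>0.51 .
\]
The set $O_i=\{x:\P(S_{i,n_i}(x)>0)>0.51\}$ is open, by the continuity of $K$ and Fatou's lemma. It contains $x_i$ for large $i$. By Baire's theorem, $[0,1]^d\cap\limsup_iO_i$ is a dense $G_\delta$ subset of $[0,1]^d$. Since $K\ge0$, $T_{n_i}(x)$ has the sign of $S_{i,n_i}(x)$. So \eqref{eq:clt} fails on this set, which proves (c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
Let $r_i$ be the coordinates of $\bm r$. The kernels $K$, $K^*$ and $r_iK+(1-\int r_iK)K$ all satisfy Assumption~\ref{a:kernel}. Discard their finitely many exceptional sets. At a remaining favourable point, linearity and \eqref{eq:fav} give
\[
\sum_t\bm r\Bigl(\frac{x-X_t}{b_n}\Bigr)K_t(x)\sigma(X_t)e_t=O_\P(\sqrt{v_n}).
\]
By \eqref{eq:fav}, the Gram matrix of the fit is $v_n(\Sigma_K+o_\P(1))$. The fit reproduces polynomials, so the Taylor remainder of $\mu$ contributes $O_\P(b_n^{p+1})=o_\P(v_n^{-1/2})$. Thus
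\[
\hat\mu^*(x)-\mu(x)=\frac1{v_n}\sum_tK^*\Bigl(\frac{x-X_t}{b_n}\Bigr)\sigma(X_t)e_t+o_\P(v_n^{-1/2}).
\]
Inside the window, $Q_t^{(\tau)}=\mu(x)+\sigma(x)e_t+o(1)(1+|e_t|)$ uniformly in $t$. Optional skipping and the strong law, used as in Step 2 above, give $\hat\sigma(x)\to\sigma(x)$ in probability. The claim follows from \eqref{eq:fav} and from \eqref{eq:clt} for $K^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(a)]
Write $\lambda=nb^d$, so that $1\le\lambda\le n$.

\emph{Step 1: Poisson representation.}
Call a Poisson process on $\R^d\times\R\times(0,\infty)$ \emph{standard} if its intensity is $dy\,\nu(de)\,du$. We use Proposition~4.1 of Popov and Teixeira (2015), which says the following. Take a standard process and a probability density $g$ on $\R^d$. Let $\xi$ be the smallest value of $u/g(y)$ over its points $(y,e,u)$. It is attained at a unique point $(X,e',\xi g(X))$. Delete this point and lower every other point by $\xi g(y)$. Then the lowered process is standard, $\xi$ is unit exponential, $(X,e')$ has law $g(y)dy\,\nu(de)$, and these three objects are independent. The original process can be recovered from them. So reversing the operation, starting from any three independent objects with these laws, yields a standard process.

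Let $\xi_1,\dots,\xi_n$ be unit exponentials and $\Pi_{n+1}$ a standard process, independent of each other and of $\F_n$. For $t=n,\dots,1$ put
\[
\Pi_t=\{(X_t,e_t,\xi_tg_t(X_t))\}\cup\{(y,e,u+\xi_tg_t(y)):(y,e,u)\in\Pi_{t+1}\}.
\]
By backward induction and the reversed operation, $\Pi_t$ is standard and independent of $\F_{t-1}\vee\sigma(\xi_1,\dots,\xi_{t-1})$. Let $\Pi=\Pi_1$ and $A=n^{-1}\sum_t\xi_tg_t$. By construction, the points of $\Pi$ with $u\le nA(y)$ correspond exactly to the observations $(X_t,e_t)$. Given $\mathcal D=\F_n\vee\sigma(\xi_1,\dots,\xi_n)$, the other points form a Poisson process with the standard intensity on $\{u>nA(y)\}$.

Let $\A$ be the set of functions $a$ on $I$ with $\|a\|_\alpha\le2M$ and $a\ge1/(2M)$. Then
\begin{equation}\label{eq:inA}
\P(A\notin\A)\le C/n.
\end{equation}
Indeed, $\|A\|_\alpha\le Mn^{-1}\sum_t\xi_t\le2M$ with probability at least $1-1/n$. Given $\F_n$, each $A(y)$ has mean at least $1/M$ and variance at most $M^2/n$. Chebyshev's inequality gives $A\ge3/(4M)$ on a fixed, sufficiently fine grid, with probability at least $1-C/n$. The H\"older bound then gives $A\ge1/(2M)$ on $I$.

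\emph{Step 2: non-random intensities.}
Let $w_j(y)=K((x_j-y)/b)\sigma(y)$. Then $0\le w_j\le C$ and $cb^d\le\int w_j^2\le Cb^d$. For a bounded measurable $a\ge0$ on $I$, define
\[
S_j(a)=\sum w_j(y)e,\qquad V_j(a)=\sum w_j^2(y),\qquad Z_j(a)=\arsinh\frac{S_j(a)}{\sqrt{V_j(a)}},
\]
with sums over the points of $\Pi$ such that $y\in I$ and $u\le na(y)$. The random functions $Z_1,\dots,Z_k$ are independent, since the windows are disjoint. Let $\Psi(z)=\Phi(\sinh z)$, which has density at most $1$. As $Z_j(A)=\arsinh\widetilde T_n(x_j)$, the Kolmogorov distance of $Z_j(A)$ from $\Psi$ is $\Delta_n(x_j)$.

For the constant function $1/(2M)$, the variable $V_j$ has mean at least $2c_0\lambda$, for some $c_0>0$, and variance at most $C\lambda$. By monotonicity and Chebyshev's inequality,
\begin{equation}\label{eq:V}
\P\bigl(V_j(a)<c_0\lambda\text{ for some }a\ge1/(2M)\bigr)\le C/\lambda .
\end{equation}
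Given the coordinates $(y,u)$ of all points, the marks $e$ are iid with law $\nu$. The Berry--Esseen theorem for independent summands and \eqref{eq:V} yield, for non-random $a\ge1/(2M)$,
\begin{equation}\label{eq:BE}
\sup_z|\P(Z_j(a)\le z)-\Psi(z)|\le C\lambda^{-1/2}.
\end{equation}

Next let $a\le a'\le a+\epsilon$, and put $S'=S_j(a')-S_j(a)$ and $V'=V_j(a')-V_j(a)$. The function $\arsinh$ is $1$-Lipschitz, and $|\arsinh(rz)-\arsinh z|\le|\log r|$ for $r>0$. Hence, if $V_j(a)>0$,
\[
|Z_j(a')-Z_j(a)|\le\frac{|S'|}{\sqrt{V_j(a)}}+\frac12\log\Bigl(1+\frac{V'}{V_j(a)}\Bigr)\le\frac{|S'|+\sqrt{V'}}{\sqrt{V_j(a)}} .
\]
Let $\E_a$ denote expectation given the points below $na$. Then $\E_aS'^2=\E_aV'=n\int w_j^2(a'-a)\le C\lambda\epsilon$, so that
\begin{equation}\label{eq:fresh}
\E_a\{Z_j(a')-Z_j(a)\}^2\le C\epsilon\quad\text{on }\{V_j(a)\ge c_0\lambda\}.
\end{equation}
By Step 1, the same bound holds conditionally on $\mathcal D$ when $a=A$ and $a'$ is $\mathcal D$-measurable.

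Now let $a,a'\ge1/(2M)$ be non-random, with $\sup|a-a'|\le2\epsilon$ and $\epsilon\ge1/\lambda$. Then for every $z$,
\begin{equation}\label{eq:disagree}
\P\bigl(\ind\{Z_j(a)\le z\}\ne\ind\{Z_j(a')\le z\}\bigr)\le C\sqrt\epsilon .
\end{equation}
To see this, compare both functions with their minimum, which reduces the claim to the case $a\le a'$. By \eqref{eq:V} and \eqref{eq:fresh}, the probability is then at most $C/\lambda+\E\min\{1,C\epsilon(Z_j(a)-z)^{-2}\}$. This is at most $C\sqrt\epsilon$, because \eqref{eq:BE} gives $\P(|Z_j(a)-z|\le r)\le2r+C\sqrt\epsilon$ for all $r>0$.

\emph{Step 3: rounding the intensity upwards.}
Let $\epsilon_r=2^{-r}$, and let $R\ge0$ be the largest integer with $\epsilon_R\ge\max(k^{-2\beta},1/\lambda)$. In the supremum norm, $\A$ has $\epsilon$-entropy at most $C\epsilon^{-d/\alpha}$ (van der Vaart and Wellner, 1996, Theorem~2.7.1). Take an $(\epsilon_r/2)$-net and add $\epsilon_r/2$ to its members. This gives finite sets $\A_r$ of functions bounded below by $1/(2M)$, and measurable maps $\pi_r:\A\to\A_r$, with
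\[
a\le\pi_ra\le a+\epsilon_r,\qquad \log|\A_r|\le C\epsilon_r^{-d/\alpha}.
\]
If $A\notin\A$, let $\pi_rA$ mean the image of the constant function $1$. Let $\Delta_j^*$ be the Kolmogorov distance of $Z_j(\pi_RA)$ from $\Psi$.

The event $\Omega_j=\{A\in\A,\ V_j(A)\ge c_0\lambda\}$ lies in $\mathcal D$. By \eqref{eq:inA} and \eqref{eq:V}, it has probability at least $1-C/\lambda$. Apply Lemma~\ref{lem:smooth} with $Y=Z_j(A)$, and with $Y^*$ equal to $Z_j(\pi_RA)$ on $\Omega_j$ and to $Y$ elsewhere. By \eqref{eq:fresh} we may take $s^2=C\epsilon_R$. Since $1/\lambda\le\sqrt{\epsilon_R}$,
\begin{equation}\label{eq:round}
\Delta_n(x_j)\le2\Delta_j^*+C\sqrt{\epsilon_R}\le2\Delta_j^*+C(k^{-\beta}+\lambda^{-1/2}).
\end{equation}

\emph{Step 4: chaining.}
Fix real numbers $z_j$ and signs $s_j$. For non-random $a$, put
\[
F(a)=\frac1k\sum_{j=1}^ks_j\bigl[\ind\{Z_j(a)\le z_j\}-\P(Z_j(a)\le z_j)\bigr].
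\]
Since \eqref{eq:BE} holds for each member of $\A_R$,
\begin{equation}\label{eq:dual}
\frac1k\sum_{j=1}^ks_j\bigl[\P(Z_j(\pi_RA)\le z_j)-\Psi(z_j)\bigr]\le\E\max_{a\in\A}|F(\pi_Ra)|+C\lambda^{-1/2}.
\end{equation}
Write $F(\pi_Ra)=F(\pi_0a)+\sum_{r=1}^R\{F(\pi_ra)-F(\pi_{r-1}a)\}$. As $a$ varies, the term with index $r$ ranges over at most $\exp(C\epsilon_r^{-d/\alpha})$ random variables. Each is an average of $k$ independent centred variables, bounded by $2$, whose variances are at most $C\sqrt{\epsilon_r}$ by \eqref{eq:disagree}. Bernstein's inequality and a union bound give
\[
\E\max_{a\in\A}|F(\pi_Ra)|\le C\sum_{r=0}^R\Bigl\{k^{-1/2}\epsilon_r^{1/4-d/(2\alpha)}+k^{-1}\epsilon_r^{-d/\alpha}\Bigr\}.
\]

Recall that $\epsilon_R\ge k^{-2\beta}$. If $\alpha<2d$, both geometric sums are dominated by their last terms, and each of these is at most $k^{-\alpha/(\alpha+2d)}$. If $\alpha\ge2d$, the second sum is at most $Ck^{d/\alpha-1}\le Ck^{-1/2}$. The first is then at most $Ck^{-1/2}$ for $\alpha>2d$, and at most $Ck^{-1/2}\log(ek)$ for $\alpha=2d$.

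These bounds do not depend on $z_j$ or $s_j$. The supremum of the left side of \eqref{eq:dual} over all such choices is $k^{-1}\sum_j\Delta_j^*$. Combining this with \eqref{eq:round} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(b)]
Take $\sigma=1$, and again write $\lambda=nb^d$.

\emph{Step 1: the term $\lambda^{-1/2}$.}
Let the covariates be iid and uniform on $I$. Let the errors be centred unit exponentials, independent of the covariates. Fix $x$ with $B(x,b)\subset I$, and condition on the covariates. Unless all weights vanish, $\widetilde T_n(x)=\sum_ta_te_t$ with $a_t\ge0$ and $\sum_ta_t^2=1$. H\"older's inequality gives $\sum_ta_t^3\ge N_n(x)^{-1/2}$.

For $r\in[1/2,1]$, the conditional characteristic function is $\prod_te^{-ira_t}(1-ira_t)^{-1}$. Its modulus is at least $e^{-1/2}$, and its argument is $-\sum_t\{ra_t-\arctan(ra_t)\}$. Since $z^3/6\le z-\arctan z\le z^3/3$ on $[0,1]$, the argument lies between $-1/3$ and $-N_n(x)^{-1/2}/48$. If all weights vanish, then $\widetilde T_n(x)=0$. As $\lambda\ge1$, with probability at least $c$ some weight is positive and $N_n(x)\le C\lambda$. Hence
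\[
\E\sin(r\widetilde T_n(x))\le-c\lambda^{-1/2},\qquad 1/2\le r\le1.
\]
Let $\varphi(z)$ be the average of $\sin(rz)$ with respect to a fixed smooth density supported in $[1/2,1]$. It is an odd Schwartz function, so $\int\varphi\,d\Phi=0$. Integration by parts gives
\[
c\lambda^{-1/2}\le|\E\varphi(\widetilde T_n(x))|\le\Delta_n(x)\int|\varphi'|.
\]
This proves (b) when $\lambda k^{-2\beta}\le C_0$, for any constant $C_0$. It remains to obtain the lower bound $ck^{-\beta}$ when $\lambda k^{-2\beta}>C_0$, with $C_0$ as large as we wish.

\emph{Step 2: a design with feedback.}
Let $1/\rho=\lfloor k^{2/(\alpha+2d)}\rfloor$ if $\alpha<2d$, and $\rho=1$ otherwise. Put $\epsilon=\rho^\alpha$ and $\kappa=k\rho^d\ge1$. In the first case $\epsilon\asymp k^{-2\beta}$ and $\kappa\asymp k^\beta$, while in the second $\epsilon=1$ and $\kappa=k$. In both cases,
\begin{equation}\label{eq:scales}
\lambda\epsilon\ge C_0,\qquad\kappa\sqrt\epsilon\ge c,\qquad\epsilon^{1/4}\kappa^{-1/2}\ge ck^{-\beta}.
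\end{equation}
Divide $I$ into $\rho^{-d}$ cubes of side $\rho$. The \emph{core} of a cube is the concentric cube of side $\rho/2$. As $k\le(24b)^{-d}$, a core has room for $\lfloor\rho/(6b)\rfloor^d\ge2\kappa$ disjoint windows. Place the $k$ windows in the cores, with $\lfloor\kappa\rfloor$ or $\lceil\kappa\rceil$ in each.

For $t\le\lceil n/2\rceil$, let the $X_t$ be iid and uniform on $I$. Then switch each cube on or off, by a rule given below. Fix a smooth $\psi$ with values in $[0,1]$, compactly supported in $(0,1)^d$ and equal to $1$ on $[1/4,3/4]^d$. The remaining covariates are conditionally iid. Their density is $\epsilon\psi((y-y_0)/\rho)$ on a cube $y_0+[0,\rho]^d$ that is on, and zero on a cube that is off. The rest of the mass is spread over a cube disjoint from $I$. The errors are standard normal.

Since $\epsilon=\rho^\alpha$ and the bumps have disjoint supports, $\|g_t\|_\alpha$ is bounded in terms of $\alpha$ and $d$. Also $n^{-1}\sum_tg_t\ge1/2$ on $I$. So Assumption~\ref{a:class} holds for large $M$.

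\emph{Step 3: the switching rule.}
Let $S_j$ and $V_j$ be the sums of $K_t(x_j)e_t$ and $K_t^2(x_j)$ over the first stage. If the cube of $x_j$ is off, the second stage adds nothing to $S_j$. If it is on, the second stage adds a symmetric variable $S'$, whose conditional law depends neither on $j$ nor on the first stage. Given the covariates, $S'$ is centred normal. Its variance is a random variable with mean at least $c\lambda\epsilon$ and variance at most $C\lambda\epsilon$. By \eqref{eq:scales} and Chebyshev's inequality, $\P(S'>\sqrt{\lambda\epsilon})\ge c$. The function
\[
q(s)=\E\sgn(s+S')-\sgn(s)
\]
is therefore odd and satisfies $|q(s)|\ge c$ for $0<|s|\le\sqrt{\lambda\epsilon}$.

Let $\mathcal J$ be the set of indices in a given cube. Switch this cube on exactly when $\sum_{j\in\mathcal J}q(S_j)>0$. Given the first-stage covariates, the $S_j$ are independent $\N(0,V_j)$ variables. By symmetry, and by Khintchine's inequality applied to their signs,
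\[
\sum_{j\in\mathcal J}\E\sgn\widetilde T_n(x_j)=\E\Bigl(\sum_{j\in\mathcal J}q(S_j)\Bigr)^+=\frac12\E\Bigl|\sum_{j\in\mathcal J}q(S_j)\Bigr|\ge c\,\E\sqrt{N^*},
\]
where $N^*$ counts the $j\in\mathcal J$ with $0<|S_j|\le\sqrt{\lambda\epsilon}$.

As $\lambda\ge C_0$, we have $\P(0<V_j\le C\lambda)\ge3/4$. By Markov's inequality, with probability at least $1/2$ this event holds for at least half of the indices in $\mathcal J$. Given such covariates, $N^*$ stochastically dominates a binomial variable with at least $\kappa/4$ trials and success probability $c\sqrt\epsilon$. Its mean is bounded away from zero by \eqref{eq:scales}. The Paley--Zygmund inequality then gives $\E\sqrt{N^*}\ge c(\kappa\sqrt\epsilon)^{1/2}$.

Finally, $|\E\sgn\widetilde T_n(x_j)|\le2\Delta_n(x_j)$. Adding over the $k/\kappa$ cubes, we obtain
\[
\frac1k\sum_{j=1}^k\Delta_n(x_j)\ge c\,\epsilon^{1/4}\kappa^{-1/2}\ge ck^{-\beta}.\qedhere
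\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
Suppose that $k$ points of the set in question are at mutual distance greater than $2b$. Then \eqref{eq:rate} gives $\epsilon<Ck^{-\beta}+\epsilon/2$, so $k\le(2C/\epsilon)^{1/\beta}$. A maximal family of such points provides the cover.

For the integral, let $u\in[0,3b)^d$. The lattice $u+3b\mathbb Z^d$ has at most $b^{-d}$ points in $[b,1-b]^d$, and their windows are disjoint. By \eqref{eq:rate}, the sum of $\Delta_n$ over these points is at most $Cb^{-d}\{b^{d\beta}+(nb^d)^{-1/2}\}$. Integrate over $u$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fav}]
Let $D_n$ be the largest dyadic cube that contains $x$ and has side at most $(\log n)^{-2}$. Let $B_n=B(x,(\log n)^{-2})$.

Let $f_n$ be uniformly bounded functions vanishing outside sets $S_n$. Apply Lemma~\ref{lem:peel} to the martingale $\sum_{s\le t}\{f_n(X_s)-\int f_ng_s\}$, with $\Lambda_t=\int_{S_n}G_t$. Whenever $\int_{S_n}G_n\to\infty$ in probability, this gives
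\begin{equation}\label{eq:ratio}
\sum_tf_n(X_t)=\int f_nG_n+o_\P\Bigl(\int_{S_n}G_n\Bigr).
\end{equation}
With $f_n=\ind_{S_n}$ and $\epsilon=1$, the lemma also shows that $N_n(S_n)\to\infty$ in probability implies $\int_{S_n}G_n\to\infty$ in probability.

In cases (i) and (ii), for large $n$ both $D_n$ and $B(x,b_n)$ lie in $B_n$, and $\vol(D_n)\ge b_n^d$. It suffices to show that, in probability,
\begin{equation}\label{eq:flat}
b_n^dG_n(x)\to\infty,\qquad\sup_{y\in B_n}|G_n(y)/G_n(x)-1|\to0 .
\end{equation}
Indeed, \eqref{eq:ratio} then shows that $v_n=b_n^dG_n(x)(1+o_\P(1))$ and that the sum in \eqref{eq:fav} is $b_n^dG_n(x)(\int f+o_\P(1))$. In case (ii), \eqref{eq:flat} is immediate from the hypotheses.

In case (i), $g_t(y)=f_\eps(y-L_t)$. Treating $\{f_\eps\ge n^{-2}\}$ and its complement separately, we get $|\nabla f_\eps|\le C(f_\eps+n^{-2})\log n$. So $\log(f_\eps+n^{-2})$ has Lipschitz constant $O(\log n)$. Summing over $t$ gives
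\[
G_n(y)+1/n=\{G_n(x)+1/n\}\{1+O(1/\log n)\}\quad\text{uniformly on }B_n,
\]
whatever the values of $L_t$. Since $N_n(x)\to\infty$ in probability, so does $\int_{B(x,b_n)}G_n$. These two facts imply \eqref{eq:flat}.

In case (iii), take $\F_t=\sigma(\eps_s:s\le t)$. For almost every $y$ near $x$,
\[
g_t(y)-g(y)=\sum_{i\ge1}\bigl\{\E(g_t(y)\mid\F_{t-i})-\E(g_t(y)\mid\F_{t-i-1})\bigr\}.
\]
The $i$th term has norm at most $\theta_i$, by Jensen's inequality (Wu, 2005). For fixed $i$, these terms are martingale differences in $t$. Hence $\|G_n(y)-ng(y)\|\le\Theta_\infty\sqrt n$. Let $|f|\le1$ vanish outside a short interval $S$ containing $x$. Adding the martingale $\sum_t\{f(X_t)-\int fg_t\}$, we get
\[
\Bigl\|\sum_tf(X_t)-n\int fg\Bigr\|\le C\sqrt{n\vol(S)}+\Theta_\infty\vol(S)\sqrt n\le C\sqrt{n\vol(S)}.
\]
Taking $S=D_n$ and $S=B(x,b_n)$ proves \eqref{eq:fav} and the assertion about $N_n(x)$.

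The same bound shows that the numerator and the denominator of $\delta_n(x)$ differ from their means by $O_\P(b_n\sqrt{nb_n})$ and $O_\P(\sqrt{nb_n})$, respectively. By Taylor's formula and the symmetry of $K$, the ratio of the means is $\delta(x;b_n)+O(b_n^4)$. Since $nb_n^9\to0$,
\[
\delta_n(x)-\delta(x;b_n)=O_\P\bigl(b_n^4+b_n(nb_n)^{-1/2}\bigr)=o_\P\bigl((nb_n)^{-1/2}\bigr).\qedhere
\]
\end{proof}

\end{document}
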